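# Sailing with the Current: Exact Widths for Lipschitz-Driven Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for spatial associations can be made valid in finite samples by assuming that the mean response is $L$-Lipschitz and allowing for the worst-case bias. With known noise variance, the width of such an interval does not depend on the responses. Existing lower bounds at flat response surfaces suggest that this costs little. We determine how much can be gained at sloped surfaces.

We construct one interval that is valid for all $L$-Lipschitz means and has asymptotically the smallest possible equal-tailed width, with the exact constant, at every $C^1$ mean of slope less than $L$. The guarantee holds for nonrandom source locations, uniformly over targets and covariates. In dimension $D$, a local slope of $\beta L$ acts like multiplying the density of sources by $(1-\beta^2)^{-(D+1)/2}$. At slope $L$ the rate can improve, and we find the best rate that any surface permits.

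These gains cannot be made uniform over surfaces. Among means of slope at most $(1-\eta)L$, the worst-case loss is asymptotically exactly $1/\eta$. Without such a margin it is $\sqrt N$ up to logarithms, where $N$ is the number of sources, even in the plane.

## 1 Introduction

Analysts often observe a response at some locations and want its association with covariates at others. For instance, they may relate tree cover to elevation in a region with few labeled sites. Burt et al. [1] give confidence intervals for this problem that need neither a correct linear model nor randomly sampled locations. They impute each target response from the nearest source and widen the interval by the largest bias that an $L$-Lipschitz mean can cause. We ask how much narrower an interval with the same coverage guarantee can be. Three lines of work bear on this question without answering it.

**Minimax Intervals.** One can optimize the weights for worst-case width [2]. Armstrong and Kolesár [3] do so for Lipschitz classes. They also show that a single nearest neighbor is asymptotically optimal when there is enough overlap and bias dominates. But the worst case need not describe the surface that generated the data.

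**Limits on Adaptation.** A valid interval cannot shrink much when the mean is smoother than assumed [4, 5, 6]. For the value of a univariate Lipschitz function at a point, the best fixed-width interval is asymptotically 95.6% efficient at constant functions [6]. However, a constant function leaves the most room for unobserved variation. A surface that already rises steeply cannot rise much further between two sources.

**Partial Identification.** Khan et al. [7] use the fitted surface to estimate the sharp identified set under a Lipschitz assumption. They prove consistency and rates, and leave confidence intervals for future work.

**Our Contribution.** We compare intervals with an oracle that must cover for every $L$-Lipschitz mean but may be tuned to the true one.

- We construct a single interval whose width, divided by the oracle's, tends to one (Theorem 6).
- We compute this width in two regimes (Theorem 9). For $D\ge3$ and many targets, it improves on the constant of the asymptotically minimax interval of [1], unless the surface is flat over the targets.
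- We find the best rate available at any surface (Theorem 10).
- We determine the price of matching the oracle uniformly (Theorem 11).

Appendix A credits the techniques we borrow. Proofs are in Appendix C.

## 2 Problem Setup

**Data.** Let $(\mathcal S,d)$ be a metric space with source locations $S_1,\dots,S_N$ and target locations $T_1,\dots,T_M$. Write $\mathcal F_L$ for the $L$-Lipschitz real functions on $\mathcal S$, and $g(S)=(g(S_n))_{n\le N}$. All vector norms are Euclidean.

**Assumption 1.** We observe $Y_n=f(S_n)+\epsilon_n$, where $f\in\mathcal F_L$ and the $\epsilon_n$ are i.i.d. $\mathcal N(0,\sigma^2)$. Both $L>0$ and $\sigma>0$ are known.

In asymptotic statements, $\sigma$ may vary with $N$ but stays below a fixed $\bar\sigma$.

**Our Estimand.** Let $X^\star$ be the matrix of target covariates. As in [1], we want the $p$th least squares coefficient over the targets:
$$\theta(f)=\sum_{m=1}^M w_mf(T_m),\qquad w=e_p^{\mathrm T}(X^{\star\mathrm T}X^\star)^{-1}X^{\star\mathrm T}.$$
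Fix $\alpha\in(0,1/4)$, and put $z_a=\Phi^{-1}(1-a)$ and $z=z_{\alpha/2}$.

**Review: Fixed-Width Intervals.** The worst-case bias of the estimator $v\cdot Y$ is
$$B(v)=\sup_{g\in\mathcal F_L}|\theta(g)-v\cdot g(S)|.$$
The interval $I^{\mathrm{NN}}$ of [1] is $v\cdot Y\pm(B(v)+\Delta\sigma\|v\|)$ for a certain $\Delta\in[z_\alpha,z]$. Its vector $v$ moves each weight $w_m$ to the source nearest $T_m$.

**Our Benchmark.** We allow any interval $I=[U^-,U^+]$, possibly randomized. Coverage and width are always conditional on the locations.

**Definition 2.** The interval $I$ is *valid* if $\Pr_g(\theta(g)\in I)\ge1-\alpha$ for all $g\in\mathcal F_L$. It is *equal-tailed* if $\Pr_g(U^+<\theta(g))$ and $\Pr_g(U^->\theta(g))$ are each at most $\alpha/2$ for all $g\in\mathcal F_L$. Its *width at $f$* is
$$W_f(I)=\operatorname{med}_fU^+-\operatorname{med}_fU^-,$$
using the largest median of $U^+$ and the smallest median of $U^-$.

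For $I^{\mathrm{NN}}$, this is the ordinary width. Define
$$\omega_f(\delta)=\max\{\theta(g)-\theta(f):g\in\mathcal F_L,\ \|g(S)-f(S)\|\le\delta\},$$
$$W_f^*=\omega_f(z\sigma)+\omega_{-f}(z\sigma),\qquad J_f(v;\delta)=B(v)+v\cdot f(S)-\theta(f)+\delta\|v\|.$$
The next lemma is essentially a special case of results in [6]. We include a proof for completeness.

**Lemma 3.** Let $f\in\mathcal F_L$. The function $\omega_f$ is nonnegative, nondecreasing and concave, and $\omega_f(\delta)=\min_vJ_f(v;\delta)$ for $\delta>0$. The smallest width at $f$ of an equal-tailed interval is $W_f^*$. Every valid interval has $W_f(I)\ge(z_\alpha/z)W_f^*$.

At $\alpha=0.05$, we have $z_\alpha/z\approx0.84$. The interval that attains $W_f^*$ depends on $f$, so the question is whether one interval can attain it at many $f$ at once.

## 3 Slope-Driven Inference

**Matching Along the Slope.** Define the nonnegative costs
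$$c^\pm(t,s)=L\,d(t,s)\pm(f(s)-f(t)).$$
Match target $m$ to any source $n(m)$, and set $v=\sum_mw_me_{n(m)}$. Since $B(v)\le\sum_m|w_m|L\,d(T_m,S_{n(m)})$,
$$J_f(v;\delta)\le\sum_m|w_m|\,c^{\operatorname{sgn}w_m}(T_m,S_{n(m)})+\delta\|v\|,\tag{1}$$
where $\operatorname{sgn}0=+$. So an upper bound on $f(T_m)$ should favor downhill sources, and a lower bound should favor uphill ones. The two endpoints need different weights.

**Our Confidence Interval.** We learn the weights from a noisier copy of the data.

> **Algorithm 1.** Fix $\tau>0$ and put $\delta_\tau=z\sigma\sqrt{1+\tau^{-2}}$.
> 1. Draw $Z\sim\mathcal N(0,\sigma^2I_N)$. Set $Y'=Y+\tau Z$ and $Y''=Y-Z/\tau$.
> 2. Compute a pilot $\hat f\in\mathcal F_L$ from $Y'$.
> 3. Let $v^\pm$ be the least-norm minimizer of the convex function $J_{\pm\hat f}(\,\cdot\,;\delta_\tau)$.
> 4. Return $U^\pm=v^\pm\cdot Y''\pm(B(v^\pm)+\delta_\tau\|v^\pm\|)$.

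**Proposition 4.** Algorithm 1 is equal-tailed for every pilot. Given $Y'$, the excess $\pm(U^\pm-\theta(f))$ is Gaussian with mean $J_{\pm f}(v^\pm;\delta_\tau)$ and standard deviation at most $1/z$ times that mean. If $f\in\mathcal F_{(1-\eta)L}$ and $\hat f-f$ is $\varepsilon L$-Lipschitz on the sources, with $\varepsilon<\eta$, then the mean is at most
$$\frac{\eta+\varepsilon}{\eta-\varepsilon}\sqrt{1+\tau^{-2}}\;\omega_{\pm f}(z\sigma).$$

The pilot's error enters multiplicatively, so the pilot may converge far more slowly than the interval shrinks. It also needs to be accurate only on the sources. We can therefore work under a weak condition that says nothing about the targets.

**Assumption 5.** The sources are the first $N$ terms of a sequence $(S_n)_{n\ge1}$. For every $i$ and $r>0$, there are infinitely many $n$ with $d(S_n,S_i)\le r$.

This condition covers nested grids, increasingly dense sampling along roads, and repeated visits to fixed stations. It holds almost surely for i.i.d. draws from any distribution on a separable space.

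Fix a list $g_1,g_2,\ldots\in\mathcal F_L$. Call $f$ *approximable* if $\inf_j\operatorname{Lip}(f-g_j)=0$. On a cube we list the $L$-Lipschitz polynomials with rational coefficients. Every $C^1$ function with $\operatorname{Lip}(f)<L$ is then approximable. Let $I_N$ be Algorithm 1 with the pilot and $\tau$ of Appendix B.

**Theorem 6.** Take Assumptions 1 and 5. Let $f$ be approximable with $\operatorname{Lip}(f)<L$, and let $\varepsilon>0$. There is an $N_0$ such that, for all $N\ge N_0$, all $\sigma\le\bar\sigma$, and all targets and covariates,
$$W_f^*\le W_f(I_N)\le(1+\varepsilon)W_f^*.$$

The targets may change with $N$ and may lie far from every source.

## 4 How Large Is the Gain?

**Exact Constants.** To evaluate $W_f^*$, we consider randomly placed sources.

**Assumption 7.** The domain is $[0,1]^D$. The sources are i.i.d. with a continuous positive density $\rho$. The targets lie in a fixed compact subset $\mathcal K$ of $(0,1)^D$.

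**Assumption 8.** There are $M\ge N$ targets, i.i.d. with a bounded density $q$ and independent of the sources. The covariates are $X_m^\star=\chi(T_m)$, where $\chi$ is Lipschitz and $\Sigma=\int\chi\chi^{\mathrm T}q$ is invertible. We write $\psi=e_p^{\mathrm T}\Sigma^{-1}\chi$.

Let $V_D$ be the volume of the unit ball, and define the *effective density*
$$\lambda_f(t)=\frac{V_D\,\rho(t)}{L^D}\left(1-\frac{\|\nabla f(t)\|^2}{L^2}\right)^{-(D+1)/2}.$$

**Theorem 9.** Take Assumptions 1 and 7, and let $f$ be $C^1$ with $\operatorname{Lip}(f)<L$.

(a) For fixed distinct targets, fixed $w$ and fixed $\sigma$, in probability,
$$N^{\frac1{D+2}}W_f^*\to2\left(\frac{(D+1)(D+2)z^2\sigma^2}{2}\right)^{\frac1{D+2}}\left(\sum_m|w_m|^{\frac{D+2}{D+1}}\lambda_f(T_m)^{-\frac1{D+1}}\right)^{\frac{D+1}{D+2}}.$$

(b) Under Assumption 8, with $A_f=\Gamma(1+1/D)\int|\psi|\,q\,\lambda_f^{-1/D}$,
$$W_f^*=(2A_f+o_P(1))N^{-1/D}+O_P(\sigma N^{-1/2}).$$
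The width of $I^{\mathrm{NN}}$ has the same expansion with $A_0$, the value of $A_f$ at $f=0$.

By Theorem 6, $I_N$ attains both expressions for $W_f^*$. The last term in (b) is negligible if $D\ge3$, or if $D=2$ and $\sigma\to0$. In these cases $W_f(I_N)/W_f(I^{\mathrm{NN}})$ tends to a weighted average of $(1-\|\nabla f\|^2/L^2)^{(D+1)/(2D)}$.

For a sense of scale, consider the first simulation in [1], where $f(s)=s_1+s_2+\|s\|^2/2$ on $[-1,1]^2$. Take $L$ just above their value $2\sqrt2$. The slope multiplies the effective density by about 1.5 at the origin, 3.5 at $(0.5,0.5)$, and 12 at $(0.8,0.8)$.

**The Most Favorable Surfaces.** The constant $A_f$ vanishes as the slope approaches $L$ everywhere. The next result shows where the improvement stops.

**Theorem 10.** Take Assumptions 1, 7 and 8 with $D\ge2$, and put $r_N=\sigma N^{-1/2}+N^{-2/(D-1)}$.

(a) For each $\gamma>0$ there is a $c>0$ such that, for all large $N$ and every $f\in\mathcal F_L$, we have $\Pr(W_f^*\ge cr_N)\ge1-\gamma$.

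(b) Algorithm 1 with the linear pilot of Appendix B has width $O_P(r_N)$ at every affine $f$ of slope $L$.

For $3\le D\le5$ and fixed $\sigma$, a valid interval thus has width of order $N^{-1/2}$ at these surfaces. The width of $I^{\mathrm{NN}}$ has order $N^{-1/D}$.

**The Price of Uniformity.** In Theorem 6, $N_0$ depends on $f$ and on the source sequence. To see whether such dependence is needed, let $\kappa_N(\eta)$ be the infimum of the numbers $\kappa$ with the following property: every problem with at most $N$ sources admits a valid interval with $W_f(I)\le\kappa W_f^*$ for all $f\in\mathcal F_{(1-\eta)L}$.

**Theorem 11.** For $\eta\in(0,1]$, we have $\kappa_N(\eta)\le1/\eta$ and $\kappa_N(\eta)\to1/\eta$. There are $c,C>0$, depending only on $\alpha$, such that for large $N$,
$$\frac{c\sqrt N}{(\log N)^{3/2}}\le\kappa_N(0)\le C\sqrt N.$$
Both lower bounds hold in the plane, for a regression on an intercept and one binary covariate.

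The upper bound $1/\eta$ is achieved by a fixed-width interval. So for fixed $\eta>0$, using the responses gives no asymptotic gain under this uniform criterion, although it gives full efficiency at each fixed smooth surface.

## 5 Discussion

The slope of the response determines how far Lipschitz-driven intervals can be improved, and the full improvement is asymptotically available without weakening finite-sample coverage. The gain is small when $L$ is far above the true slope.

Our results assume a known noise variance, and we designed the pilot for generality rather than practical speed. In the plane with many targets and fixed noise, $I_N$ is still asymptotically efficient, but we have no closed form for its width. We also leave open the logarithmic gap in Theorem 11.

## A Extended Related Work

**Function-Specific Benchmarks.** Armstrong and Kolesár [6] derive optimal one-sided intervals directed at a prescribed convex set of functions. Lemma 3 is the case of a single function. Cai et al. [8] match a function-specific benchmark up to constants for point values of univariate monotone and convex functions. Theorem 6 attains constant one, for all signed weights on a metric space. A margin between the true and assumed Lipschitz constants also matters in certified optimization [10, 11].

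**More Neighbors.** The follow-up [9] lets the number of neighbors grow, which restores consistency at fixed targets. Its neighbors are chosen from the locations alone.

**Borrowed Techniques.** Step 1 of Algorithm 1 is Gaussian data splitting [12]. The pilot's selection rule follows Lepski [13]. The exchange argument in Appendix C.5 is the monotonicity idea used for transport plans in [14].

Appendix C.6 uses moment matching [15]. Blanchard et al. [16] obtain the same $\sqrt N/(\log N)^{3/2}$ order for testing membership in an orthant, with a confidence-ball upper bound. Our construction must in addition place the priors on planar Lipschitz functions at which the oracle is narrow at both endpoints.

## B Implementation Details

**The Pilot for Theorem 6.** Let $k=k_N$ be the largest $k\le N$ such that each set
$$\mathcal A_i=\{n\le N:d(S_n,S_i)\le1/k\},\qquad i\le k,$$
has at least $k^6$ elements. The value $k=1$ always qualifies, and Assumption 5 gives $k_N\to\infty$. Put $\tau=\sqrt k$ and $\gamma_k=(L+\sigma)/k$. Let $\bar Y_i$ be the average of $Y'$ over $\mathcal A_i$.

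Say that $g$ *passes at level $\ell$* if, for all $i,i'\le k$,
$$|(\bar Y_i-g(S_i))-(\bar Y_{i'}-g(S_{i'}))|\le2^{-\ell}L\,d(S_i,S_{i'})+2\gamma_k.$$
Let $\hat g_\ell$ be the first of $g_1,\dots,g_k$ that passes at level $\ell$.

Call $\ell\le k$ *acceptable* if $\hat g_1,\dots,\hat g_\ell$ exist and $\hat g_a-\hat g_\ell$ is $2^{1-a}L$-Lipschitz on $\{S_1,\dots,S_N\}$ for every $a\le\ell$. The pilot is $\hat g_\ell$ for the largest acceptable $\ell$, or zero if there is none.

**The Linear Pilot.** Put $\tau=1$. Regress $Y'$ on an intercept and the source coordinates, and normalize the fitted slope to a unit vector $\hat u$. Set $\hat f(s)=L\hat u\cdot s$.

## C Proofs

We freely use McShane's theorem: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

### C.1 Proof of Lemma 3

Only values at the sources and targets matter, and the feasible values form a compact set. So the maximum defining $\omega_f$ is attained. Nonnegativity and monotonicity are immediate, and concavity follows by mixing feasible functions. Hence
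$$\omega_f(a\delta)\le a\,\omega_f(\delta)\quad\text{for }a\ge1.\tag{2}$$

For any $\delta\ge0$, feasible $g$ and $v$,
$$\theta(g)-\theta(f)=[\theta(g)-v\cdot g(S)]+[v\cdot f(S)-\theta(f)]+v\cdot(g-f)(S)\le J_f(v;\delta).$$
Conversely, for $\delta>0$, separate the disjoint convex sets
$$\{(g(S),y):g\in\mathcal F_L,\ y\le\theta(g)\}\quad\text{and}\quad\{(x,y):\|x-f(S)\|<\delta,\ y>\theta(f)+\omega_f(\delta)\}.$$
Both contain points with first coordinate $f(S)$, and the second is open, so the separating hyperplane is not vertical. Thus some $v$ satisfies
$$\theta(g)-v\cdot g(S)\le\theta(f)+\omega_f(\delta)-v\cdot f(S)-\delta\|v\|\quad\text{for all }g\in\mathcal F_L.$$
By symmetry of $\mathcal F_L$, this says $J_f(v;\delta)\le\omega_f(\delta)$.

Now suppose $U^+$ errs with probability at most $a$ throughout $\mathcal F_L$. Let $g$ attain $\omega_f(z_a\sigma)$. The Neyman–Pearson lemma gives
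$$\Pr\nolimits_f(U^+\ge\theta(g))\ge\Phi\big(z_a-\|g(S)-f(S)\|/\sigma\big)\ge1/2.$$
So $\operatorname{med}_fU^+\ge\theta(f)+\omega_f(z_a\sigma)$. The lower endpoint is symmetric. Taking $a=\alpha/2$, or taking $a=\alpha$ and using (2), gives the two lower bounds.

Finally, let $v^\pm$ minimize $J_{\pm f}(\cdot\,;z\sigma)$. The endpoints $v^\pm\cdot Y\pm(B(v^\pm)+z\sigma\|v^\pm\|)$ form an equal-tailed interval of width $W_f^*$ at $f$. ∎

### C.2 Proof of Proposition 4

The vectors $Y'$ and $Y''$ are jointly Gaussian and uncorrelated, hence independent. Given $Y'$, the excess $U^+-\theta(f)$ is Gaussian with mean $J_f(v^+;\delta_\tau)$ and standard deviation $\delta_\tau\|v^+\|/z$. For $f\in\mathcal F_L$ we have $J_f(v;\delta_\tau)\ge\delta_\tau\|v\|$. This proves the coverage claim and the bound on the standard deviation.

For the last claim, drop $\delta_\tau$ from the notation and consider only $v$ with $B(v)<\infty$. Since $f\in\mathcal F_{(1-\eta)L}$, we have $J_f(v)\ge\eta B(v)$. Extend $\hat f-f$ from the sources to a function $h\in\mathcal F_{\varepsilon L}$. Then
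$$|J_{f+h}(v)-J_f(v)|=|v\cdot h(S)-\theta(h)|\le\varepsilon B(v)\le(\varepsilon/\eta)J_f(v).$$
The functions $J_{f+h}$ and $J_{\hat f}$ differ by a constant, so $v^+$ minimizes both. Therefore
$$(1-\varepsilon/\eta)J_f(v^+)\le\min_vJ_{f+h}(v)\le(1+\varepsilon/\eta)\,\omega_f(\delta_\tau).$$
Now apply (2). For $U^-$, replace $f$ and $\hat f$ by their negatives. ∎

### C.3 Proof of Theorem 6

**Step 1: The pilot converges in Lipschitz seminorm.** Each $\bar Y_i$ has bias at most $L/k$ and variance at most $2\sigma^2k^{-5}$. By Chebyshev's inequality and a union bound, the event
$$\mathcal E=\{|\bar Y_i-f(S_i)|\le\gamma_k\text{ for all }i\le k\}$$
has probability at least $1-2k^{-2}$.

Let $j_\ell$ be the first index $j$ for which $f-g_j$ is $2^{-\ell}L$-Lipschitz on the whole source sequence. It exists because $f$ is approximable. On $\mathcal E$, the function $g_{j_\ell}$ passes at level $\ell$. Each $j<j_\ell$ violates this Lipschitz bound by a positive amount at some fixed pair $S_i,S_{i'}$. So $g_j$ fails on $\mathcal E$ once $k\ge\max(i,i')$ and $4\gamma_k$ is below that amount.

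Fix $\ell_0$. For all large $N$, uniformly in $\sigma\le\bar\sigma$, the event $\mathcal E$ therefore implies $\hat g_\ell=g_{j_\ell}$ for all $\ell\le\ell_0$. By the triangle inequality, $\ell_0$ is then acceptable. The selected level is thus at least $\ell_0$, and $\hat f-g_{j_{\ell_0}}$ is $2^{1-\ell_0}L$-Lipschitz on the sources. It follows that $\hat f-f$ is $3\cdot2^{-\ell_0}L$-Lipschitz there.

**Step 2: From conditional means to medians.** Take $\ell_0$ large, and recall that $\tau\to\infty$. For large $N$, Proposition 4 shows that on $\mathcal E$ each excess has conditional mean at most $(1+\varepsilon/2)\omega_{\pm f}(z\sigma)$. Its bound on the standard deviation then gives
$$\Pr\nolimits_f\big(\pm(U^\pm-\theta(f))\le(1+\varepsilon)\omega_{\pm f}(z\sigma)\big)\ge(1-2k^{-2})\,\Phi\Big(\frac{z\varepsilon}{2+\varepsilon}\Big).$$
The right side exceeds $1/2$ for large $N$. No threshold on $N$ has involved the targets or covariates. This proves the upper bound, and Lemma 3 gives the lower bound. ∎

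### C.4 Proof of Theorem 9

Write $\operatorname{Lip}(f)=(1-\eta)L$. Since $\lambda_f=\lambda_{-f}$, it suffices to evaluate $\omega_f(\delta)$ at $\delta=z\sigma$.

For $0\le\beta<1$, the set $\{x:\|x\|+\beta x_1\le r\}$ is the ellipsoid
$$(1-\beta^2)\Big(x_1+\frac{r\beta}{1-\beta^2}\Big)^2+x_2^2+\dots+x_D^2\le\frac{r^2}{1-\beta^2}.$$
Its volume is $V_Dr^D(1-\beta^2)^{-(D+1)/2}$. The set $\{s:c^\pm(t,s)\le a\}$ lies within distance $a/(\eta L)$ of $t$. At distances of order $a$, the function $f$ differs from its tangent plane by $o(a)$. Hence, for $t\in\mathcal K$,
$$\Pr(c^\pm(t,S_1)\le a)=\lambda_f(t)\,a^D(1+o(1))\quad\text{as }a\downarrow0.\tag{3}$$

**Part (a).** Put $r=N^{-1/(D+2)}$ and $c_m=c^{\operatorname{sgn}w_m}(T_m,\cdot)$, and let
$$Q_m(b)=\sum_n(br-c_m(S_n))_+^2.$$
By (3),
$$\mathbb EQ_m(b)=N\int_0^{br}2(br-a)\Pr(c_m(S_1)\le a)\,da\to\frac{2\lambda_f(T_m)\,b^{D+2}}{(D+1)(D+2)}.$$
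The variance is at most $(br)^2\mathbb EQ_m(b)\to0$. By monotonicity, $Q_m$ converges in probability uniformly on bounded sets. Choose $\bar b$ so that each limit at $\bar b$ exceeds $\delta^2$.

For feasible $g$, put $b_m=[\operatorname{sgn}(w_m)(g-f)(T_m)]_+/r$. The Lipschitz condition gives $|g-f|\ge(b_mr-c_m)_+$ everywhere. With probability tending to one, this forces $b_m\le\bar b$ for all $m$ and all feasible $g$. The functions $(b_mr-c_m)_+$ are then supported in disjoint small balls, so $\sum_mQ_m(b_m)\le\delta^2$.

Conversely, given $b\in[0,\bar b]^M$ satisfying this constraint, set
$$g=f+\sum_m\operatorname{sgn}(w_m)(b_mr-c_m)_+.$$
Near each target, $g$ is the maximum or minimum of $f$ and a cone of slope $L$. Elsewhere it equals $f$. So $g$ is feasible. Thus, with probability tending to one,
$$\omega_f(\delta)/r=\max\Big\{\sum_m|w_m|b_m:b\in[0,\bar b]^M,\ \sum_mQ_m(b_m)\le\delta^2\Big\}.$$
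By Hölder's inequality, the limiting program has value half the stated limit. That value is continuous in $\delta$, so uniform convergence of the $Q_m$ proves (a).

**Part (b).** Let $R^\pm(t)=\min_nc^\pm(t,S_n)$. The functions $f+R^+$ and $f-R^-$ are a minimum and a maximum of cones of slope $L$. They belong to $\mathcal F_L$ and equal $f$ on the sources. Also, the law of large numbers gives $\max_m|Mw_m-\psi(T_m)|=o_P(1)$.

*Step 1: Average costs.* Since $c^\pm(t,s)\le2L\|t-s\|$,
$$\Pr(N^{1/D}R^\pm(t)>x)\le e^{-cx^D}\quad\text{for all }x\ge0,\ t\in\mathcal K.\tag{4}$$
For $t\ne t'$, the small sublevel sets in (3) are disjoint. So $N^{1/D}R^+(t)$ and $N^{1/D}R^+(t')$ converge jointly to independent variables, with survival functions $e^{-\lambda_f(t)x^D}$ and $e^{-\lambda_f(t')x^D}$. The same holds for $R^-$. By (4), we may pass to the limit in first and second moments. For every bounded measurable $u$, this gives
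$$\frac{N^{1/D}}M\sum_mu(T_m)R^\pm(T_m)\to\Gamma(1+1/D)\int u\,q\,\lambda_f^{-1/D}\quad\text{in }L^2.\tag{5}$$

*Step 2: Upper bound.* In (1), match each target to a source of least cost. By (5), the sum of costs is $(A_f+o_P(1))N^{-1/D}$.

Let $\nu_n^\pm$ count the targets whose $c^\pm$-nearest source is $n$, breaking ties by index. If $t$ and $t'$ share that source, then $\eta L\|t-t'\|\le R^\pm(t)+R^\pm(t')$. By (4), this has probability at most $2e^{-c'N\|t-t'\|^D}$. Its integral against $q(t)q(t')$ is $O(1/N)$. Hence
$$\mathbb E\sum_n(\nu_n^\pm)^2=O(M+M^2/N).$$
Since $|v_n|\le(\nu_n^++\nu_n^-)\max_m|w_m|$ and $M\ge N$, we get $\|v\|=O_P(N^{-1/2})$.

*Step 3: Lower bound.* Fix $\varepsilon\in(0,1)$, and let $\phi$ be $\psi/\varepsilon$ clipped to $[-1,1]$, with positive and negative parts $\phi_\pm$. Set
$$g=f+(1-\varepsilon)(\phi_+R^+-\phi_-R^-).$$
Then $g(S)=f(S)$. Almost everywhere,
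$$\begin{aligned}\nabla g={}&\varepsilon\nabla f+(1-\varepsilon)\big[(1-|\phi|)\nabla f+\phi_+\nabla(f+R^+)+\phi_-\nabla(f-R^-)\big]\\&+(1-\varepsilon)\big[R^+\nabla\phi_+-R^-\nabla\phi_-\big].\end{aligned}$$
The first line has norm at most $L-\varepsilon\eta L$. The second tends uniformly to zero, because the sources become dense. So $g\in\mathcal F_L$ with probability tending to one. By (5),
$$N^{1/D}\omega_f(0)\ge(1-\varepsilon)\Gamma(1+1/D)\int\psi\phi\,q\,\lambda_f^{-1/D}-o_P(1).$$
Letting $\varepsilon\downarrow0$ gives $A_f$.

Finally, at $f=0$ the vector $v$ of Step 2 is the vector used by $I^{\mathrm{NN}}$. The width of $I^{\mathrm{NN}}$ therefore lies between $2\omega_0(0)$ and $2J_0(v;z\sigma)$, and Steps 2 and 3 apply. ∎

### C.5 Proof of Theorem 10

**Part (a).** We first show that, uniformly over $f\in\mathcal F_L$,
$$\operatorname{vol}\{(t,s):c^\pm(t,s)\le a\}\le Ca^{(D-1)/2}.\tag{6}$$
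By symmetry, consider $c^+$. Write $(t,s)=(y+x,y-x)$, and fix $y$ and $r=\|x\|$. Suppose $x$ and $x'$ both have norm $r$ and give cost at most $a$. Adding the two inequalities and exchanging partners gives
$$4Lr-2a\le[f(y+x)-f(y-x')]+[f(y+x')-f(y-x)]\le2L\|x+x'\|.$$
Hence $\|x-x'\|^2=4r^2-\|x+x'\|^2\le4ra/L$. On each sphere, these $x$ therefore have surface measure at most $C(ra)^{(D-1)/2}$. Integrating over $r$ and $y$ proves (6).

Adding a constant to $f$ does not change $W_f^*$, so assume $f(0)=0$. Choose $c_0>0$ with $\phi=c_0\chi_p\in\mathcal F_L$. The definition of $w$ gives $\theta(\phi)=c_0$. Put $H=L\sqrt D+\sup|\phi|$. For $\varepsilon\le1$, the functions $g_\pm=(1-\varepsilon)f\pm\varepsilon\phi$ satisfy
$$g_\pm\in\mathcal F_L,\qquad|g_\pm-f|\le\varepsilon H,\qquad\theta(g_+)-\theta(g_-)=2\varepsilon c_0.$$
Taking $\varepsilon=z\sigma/(H\sqrt N)$ makes both feasible. So $W_f^*\ge c\sigma N^{-1/2}$.

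Next take $\varepsilon=c_1N^{-2/(D-1)}$, and clip $g_\pm$ pointwise to $[f-R^-,f+R^+]$. The clipped functions lie in $\mathcal F_L$ and equal $f$ on the sources. Clipping changes a value by at most $\varepsilon H$, and only where $\min(R^+,R^-)<\varepsilon H$.

Let $F$ be the fraction of targets in that set. A union bound over the sources and (6) give $\mathbb EF\le Cc_1^{(D-1)/2}$. Moreover,
$$W_f^*\ge2\varepsilon\big(c_0-HF\,M\max_m|w_m|\big).$$
The quantity $M\max_m|w_m|$ is bounded by a constant with probability tending to one. For small $c_1$ and large $N$, Markov's inequality therefore gives $W_f^*\ge c_0\varepsilon$ with probability at least $1-\gamma$.

**Part (b).** Let $\nabla f=Lu$, and let $\Pi$ project orthogonally to $u$. Let $r_0$ be the distance from $\mathcal K$ to the boundary. Then
$$c^\pm(t,t+x)=L(\|x\|\pm u\cdot x)\ge\frac{L\|\Pi x\|^2}{2\sqrt D}.$$
When $\mp u\cdot x\in[r_0/4,r_0/2]$, the same cost is at most $2L\|\Pi x\|^2/r_0$. Counting sources in the resulting cylinders gives
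$$\Pr(R^\pm(t)>a)\le\exp(-cNa^{(D-1)/2}).$$
Thus $\mathbb ER^\pm(t)=O(N^{-2/(D-1)})$. Two targets $t,t'$ share their $c^\pm$-nearest source with probability at most $2\exp(-c'N\|\Pi(t-t')\|^{D-1})$, which again integrates to $O(1/N)$.

Put $\delta=\sqrt2z\sigma$ and drop it from the notation. As in Step 2 of Appendix C.4, the least-cost matching vector $v$ has $J_f(v)=O_P(r_N)$. It also has $B(v)\le L\sqrt D\sum_m|w_m|=O_P(1)$.

With probability tending to one, the centered Gram matrix of the sources is at least $cN$ times the identity. Given such sources, $\|\hat u-u\|\le C\sigma/\sqrt N$ with probability at least $0.99$. On this event, $h(s)=L(\hat u-u)\cdot s$ satisfies $\|h(S)\|\le C'\delta$. Put $\bar J=J_f(v)+C\sigma N^{-1/2}B(v)$, which is $O_P(r_N)$. Then
$$\delta\|v^+\|\le J_{\hat f}(v^+)\le J_{\hat f}(v)\le\bar J\qquad\text{and}\qquad\delta\|v\|\le\bar J.$$
Since $v^+$ minimizes $J_{\hat f}$,
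$$J_f(v^+)\le J_f(v)+|(v^+-v)\cdot h(S)|\le(1+2C')\bar J.$$
By Proposition 4, $U^+-\theta(f)\le2(1+2C')\bar J$ with probability at least $0.99(1-\alpha/2)>1/2$. The lower endpoint is symmetric. ∎

### C.6 Proof of Theorem 11

**Upper Bounds.** Let $v$ minimize $J_0(\cdot\,;z\sigma)$. The interval $v\cdot Y\pm\omega_0(z\sigma)$ is valid. If $h$ attains $\omega_0(z\sigma)$ and $f\in\mathcal F_{(1-\eta)L}$, then $f\pm\eta h$ are feasible at $f$. So $W_f^*\ge2\eta\,\omega_0(z\sigma)$, which gives $\kappa_N(\eta)\le1/\eta$.

For $\eta=0$, put $r=\sigma\sqrt{N/\alpha}\ge z\sigma$. Report $\{\theta(g):g\in\mathcal F_L,\ \|Y-g(S)\|\le r\}$, or $\{0\}$ if this set is empty. With probability at least $1-\alpha$, we have $\|Y-f(S)\|\le r$. On that event the interval covers, and every $g$ in its definition has $\|g(S)-f(S)\|\le2r$. By (2), its width at $f$ is at most $\frac{2r}{z\sigma}W_f^*$.

**Setup for the Lower Bounds.** Rescale so that $L=\sigma=1$. We use an even number $M$ of clusters, each with one target. Half of the targets have covariate $1$ and half have covariate $-1$, so the slope has weights $\pm1/M$.

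We place the clusters far enough apart that the bounded values assigned below satisfy all Lipschitz constraints between clusters. Our bounds on $W_f^*$ use only constraints within clusters. By negating the values in clusters of negative weight, we may therefore compute as if every $w_m=1/M$.

**Lower Bound for $\eta>0$.** Take $M\sim N/2$ and $\varepsilon=M^{-1/3}$. Put two sources at distance $\varepsilon$ on opposite sides of each target. For $\xi\in\{-1,1\}^M$, let $f_\xi$ vanish at the targets and equal $\pm(1-\eta)\varepsilon\xi_m$ at the two sources of cluster $m$. Then $f_\xi\in\mathcal F_{(1-\eta)L}$, and (1) gives
$$W_{f_\xi}^*\le2(\eta\varepsilon+zM^{-1/2}).$$

Consider the two functions that vanish at all sources and equal $\varepsilon$, respectively $-\varepsilon$, at all targets. Both lie in $\mathcal F_1$, and both give $Y$ the standard Gaussian law $P_0$. Under $P_0$, a valid interval thus contains $[-\varepsilon,\varepsilon]$ with probability at least $1-2\alpha>1/2$.

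The uniform mixture $\bar P$ of the laws under $f_\xi$ satisfies
$$1+\chi^2(\bar P,P_0)=\cosh\big(2(1-\eta)^2\varepsilon^2\big)^M\le e^{2M\varepsilon^4}\to1.$$
For large $M$, the containment therefore has probability above $1/2$ under some $f_\xi$. At that function the width is at least $2\varepsilon$. Hence $\kappa_N(\eta)\ge(\eta+zM^{-1/6})^{-1}$.

**Lower Bound for $\eta=0$.** Take $M\sim N/4$, and put
$$K=\lceil4\log M\rceil,\qquad H=\sqrt K/6,\qquad\ell=H+H^2M.$$

*Step 1: Surfaces at which the oracle is narrow.* Relative to its target, each cluster has sources 1 and 2 at $(-\ell,\pm H)$, and sources 3 and 4 at $(\ell,\pm H)$. Let
$$\mathcal V=\{(x,y)\in[-H,H]^4\times\mathbb R:\ \min(x_1,x_2)=y=\max(x_3,x_4)\}.$$
For $(x,y)\in\mathcal V$, assign the value $y$ to the target. Assign $-\ell+x_i$ to sources $i=1,2$, and $\ell+x_i$ to sources $i=3,4$.

These values are 1-Lipschitz. Sources on the same side differ by at most $2H$, and sources on opposite sides differ by at most $2\ell$. A source and the target differ by at most $\ell$.

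One left source has cost $c^+=\sqrt{\ell^2+H^2}-\ell\le1/(2M)$, and one right source has the same cost $c^-$. By (1), every surface built from $M$ points of $\mathcal V$ has
$$W_f^*\le M^{-1}+2zM^{-1/2}.\tag{7}$$

*Step 2: Two priors on $\mathcal V$.* Markov's polynomial inequality states that $|Q'(0)|\le(2K^2/H)\max_{[0,H]}|Q|$ for polynomials $Q$ of degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[0,H]$ with total variation at most $2K^2/H$ and $\int Q\,d\mu=Q'(0)$ for all such $Q$.

Let $\mu_0,\dots,\mu_4$ be the images of $\mu$ under the five maps
$$r\mapsto(r\mathbf 1,r),\quad(re_1,0),\quad(re_2,0),\quad(-re_3,0),\quad(-re_4,0).$$
All five take values in $\mathcal V$. Put $\zeta=\mu_0-\mu_1-\mu_2+\mu_3+\mu_4$. For every polynomial $Q(x)$ of degree at most $K$,
$$\int Q(x)\,d\zeta=\nabla Q(0)\cdot(\mathbf 1-e_1-e_2-e_3-e_4)=0,\qquad\text{while}\qquad\int y\,d\zeta=1.$$
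The positive and negative parts of $\zeta$ thus have equal mass, at most $5K^2/H$. Normalize them to probability measures $\pi_1$ and $\pi_0$. Their $x$-moments agree through degree $K$, and their $y$-means $\bar y_1,\bar y_0$ satisfy
$$G:=\bar y_1-\bar y_0\ge\frac H{5K^2}=\frac1{30K^{3/2}}.$$

*Step 3: The priors cannot be distinguished.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^4$. Let $p_i$ be the density of $x$ plus noise under $\pi_i$. We have $|x\cdot x'|\le4H^2=K/9$ and $j!\ge(j/e)^j$. The Cauchy–Schwarz inequality and the matching moments give
$$\|p_1-p_0\|_1^2\le\int\frac{(p_1-p_0)^2}\varphi=\iint e^{x\cdot x'}\,d(\pi_1-\pi_0)^{\otimes2}\le4\sum_{j>K}\frac{(K/9)^j}{j!}\le2\cdot3^{-K}.$$
Draw the clusters independently from $\pi_0$, or independently from $\pi_1$. The two resulting laws of $Y$ are within $O(1/M)$ in total variation.

*Step 4: Every valid interval is wide.* Under prior $i$, the estimand has mean $\bar y_i$ and variance at most $H^2/M=o(G^2)$. Validity therefore gives two statements, each with probability at least $1-\alpha-o(1)$:
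$$U^-\le\bar y_0+G/4\ \text{ under prior }0,\qquad U^+\ge\bar y_1-G/4\ \text{ under prior }1.$$
By Step 3, both hold under prior 0 with probability at least $1-2\alpha-o(1)>1/2$. Some surface built from $\mathcal V$ thus has $W_f(I)\ge G/2$. Dividing by (7) gives $\kappa_N(0)\ge c\sqrt N(\log N)^{-3/2}$. ∎
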